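\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Ybar}{\overline{Y}}
\newcommand{\Ysol}{Y^\star}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\iprod}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}

\title{A Short Convergence Proof for the Accelerated Scheme\\ of Non-convex Principal Component Pursuit}
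\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dutta, Hanzely, Liang and Richt\'arik solve robust principal component analysis by an inertial proximal gradient method. Their main theorem says that, for a Kurdyka--{\L}ojasiewicz (KL) objective, bounded iterates have finite length and converge to a critical point, which is a global minimizer if the method starts near one. We give a short, self-contained proof. It bounds each step by the decrease of one concave function of the energy during that same step, so the length is bounded by a telescoping sum. The proof needs no KL property on a product space, no uniformization over cluster points, and no recursive inequality for the step lengths in the length estimate. We also show that a factor missing from the original parameter condition must be restored for general objectives. It has no effect on principal component pursuit.
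\end{abstract}

\section{Introduction}

Let $A\in\bbR^{m\times n}$ be a data matrix. \emph{Principal component pursuit} asks for a splitting $A=S+T$ with $S$ sparse and $T$ of low rank. Write $\calX$ for the affine space of pairs $(S,T)$ with sum $A$, and $\calY$ for the closed set of pairs that obey prescribed sparsity and rank bounds. \citet{DHLR} look for a closest pair of points in these sets by solving
\begin{equation}\label{eq:bp}
\min_{Y\in\calY}\ \tfrac12\dist(Y,\calX)^2
\end{equation}
with an inertial proximal gradient method. Their main result, the global convergence theorem in their Section~2.1, is stated for a general composite objective $\Phi$ with the KL property. That theorem is the subject of this paper.

The standard argument for such results is that of \citet{ABS}. For a descent method with step lengths $\Delta_k$, it applies the KL inequality at the $k$-th iterate. The subgradient there is controlled by the previous step $\Delta_k$, whereas the decrease that follows controls $\Delta_{k+1}^2$. The outcome is a \emph{lagged} estimate, on $\Delta_{k+1}^2/\Delta_k$, which has to be turned into a linear recursion before it can be summed. \citet{BST} use a KL inequality that is uniform over the set of cluster points. The most concise treatment we know is by \citet[Theorems~5.4 and~6.5]{LT}. It also passes through the lagged estimate, and it requires decreasing objective values.

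With inertia the objective values need not decrease. The usual remedy is to run the argument on a lifted function such as $\Phi(Y)+\alpha\norm{Y-Y'}^2$ \citep{iPiano,BCL,LFP,Ochs}. This adds a second task, since the lifted function must itself be KL. \citet{Ochs} assumes this, while \citet{LFP} and \citet{DHLR} assert that it follows from the KL property of $\Phi$. Transfer rules of this kind have been proved for definable $C^2$ functions \citep{BBJ}, for power-type desingularizing functions \citep{LP}, and in a uniform version for semi-algebraic functions \citep[Proposition~3.7]{JLL}. \citet[Theorem~3.8]{WW} treat separable sums with general strictly concave desingularizing functions, under a continuity assumption. Thus the shortest complete proof that we can assemble from earlier work has two stages: a transfer rule, and then the lagged argument.

\subsection{Formulation and Contributions}

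We work with the composite problem
\begin{equation}\label{eq:P}
\min_{Y\in\bbR^d}\ \Phi(Y):=\calR(Y)+\calF(Y),
\end{equation}
where $\calF$ is smooth. Problem \eqref{eq:bp} is the case where $\calF=\frac12\dist(\cdot,\calX)^2$ and $\calR$ is the indicator function of $\calY$. Our contributions are the following.

\begin{itemize}[leftmargin=2em]
\item \textbf{One estimate in place of two stages.} Let $E_k$ be the usual inertial energy, measured from its limit, and let $\varphi$ be a desingularizing function of $\Phi$. We show that, near a cluster point,
\[
\boxed{\ \norm{Y_{k+1}-Y_k}\le\psi(E_k)-\psi(E_{k+1}),\qquad
\psi(t)=\mathrm{const}\cdot\bigl(\varphi(t/2)+\sqrt t\,\bigr).\ }
\]
The proof (Lemma~\ref{lem:step}) consists of two one-line cases and concavity. It applies the KL inequality to $\Phi$ itself at the \emph{new} iterate, and takes the tangent to $\psi$ at a level between $E_{k+1}$ and $E_k$. The subgradient and the decrease then belong to the same step, so no lag arises.

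\item \textbf{All three conclusions, under weaker assumptions.} We obtain finite length, convergence to a critical point, and local convergence to a global minimizer. We do not need $\calF$ to be convex or $\Phi$ to be bounded below. In the local statement the starting point need only be close in norm, and may be infeasible.

\item \textbf{The parameter condition.} Our condition contains the original one for problem \eqref{eq:bp}. For the general problem \eqref{eq:P} it does so once a misprint, which matters only for step sizes above $1$, is corrected. Without the correction the statement is false (Remark~\ref{rem:par} and Section~\ref{sec:ex}).
\end{itemize}

Several ingredients are borrowed. The energy and the estimates of Lemma~\ref{lem:basic} are standard in the inertial literature cited above. Trapping the iterates near a single point, and using the KL inequality to exclude higher critical values near a minimizer, follow \citet{ABS}. The halved argument of $\varphi$ and the comparison with a square root come from the transfer rules \citep{BBJ,WW,JLL}. Distance bounds that combine $\varphi$ with a square root appear in \citet{FGP} and \citet{LT}. What we have not seen before is the use of the intermediate level, which lets a single case distinction remove both the lifting and the lag.

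\subsection{Notations}

The space $\bbR^d$ carries its Euclidean norm, and $B(Y,r)$ is the closed ball. Let $\Phi:\bbR^d\to\bbR\cup\{+\infty\}$ be proper and lower semi-continuous (lsc), and let $Y\in\dom\Phi:=\{\Phi<+\infty\}$. We write $G\in\partial^F\Phi(Y)$ if $\Phi(Y')\ge\Phi(Y)+\iprod{G}{Y'-Y}+o(\norm{Y'-Y})$ as $Y'\to Y$. We write $G\in\partial\Phi(Y)$ if there are $Y_j\to Y$ and $G_j\to G$ with $\Phi(Y_j)\to\Phi(Y)$ and $G_j\in\partial^F\Phi(Y_j)$. In particular $\partial^F\Phi(Y)\subset\partial\Phi(Y)$. The point $Y$ is \emph{critical} if $0\in\partial\Phi(Y)$. Finally, $\prox_{\gamma\calR}(W)$ is the set of minimizers of $\calR+\frac1{2\gamma}\norm{\cdot-W}^2$.

\section{The accelerated proximal gradient method}

We make two standing assumptions on \eqref{eq:P}.
\begin{enumerate}[label=(\textbf{A.\arabic*}),leftmargin=3.75em]
\item $\calR:\bbR^d\to\bbR\cup\{+\infty\}$ is proper and lsc, with $\inf\calR>-\infty$.
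\item $\calF:\bbR^d\to\bbR$ has an $L$-Lipschitz gradient.
\end{enumerate}
By (A.1) the set $\prox_{\gamma\calR}(W)$ is a non-empty subset of $\dom\calR$, so the following scheme is well defined.

\begin{algo}\label{alg}
Fix $\gamma>0$ and real sequences $(a_k)$, $(b_k)$. Given $Y_0\in\bbR^d$, put $Y_{-1}=Y_0$ and, for $k=0,1,\dots$, take
\begin{equation}\label{eq:alg}
\begin{gathered}
Z_{a,k}=Y_k+a_k(Y_k-Y_{k-1}),\qquad Z_{b,k}=Y_k+b_k(Y_k-Y_{k-1}),\\
Y_{k+1}\in\prox_{\gamma\calR}\bigl(Z_{a,k}-\gamma\nabla\calF(Z_{b,k})\bigr).
\end{gathered}
\end{equation}
\end{algo}

\begin{remark}
For problem \eqref{eq:bp}, the proximal map is the projection onto $\calY$, and $\nabla\calF$ is the identity minus the projection onto $\calX$. So $L=1$, and \eqref{eq:alg} is Algorithm~1 of \citet{DHLR}.
\end{remark}

\subsection{Global convergence}

\paragraph{Kurdyka--{\L}ojasiewicz property.} We use the same notion as \citet{DHLR}.

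\begin{definition}\label{def:KL}
The function $\Phi$ has the KL property at $\Ybar\in\dom\Phi$ if there are $\eta\in\,]0,+\infty]$, a neighbourhood $U$ of $\Ybar$, and a continuous concave $\varphi:[0,\eta[\,\to[0,+\infty[$, vanishing at $0$ and of class $C^1$ with $\varphi'>0$ on $]0,\eta[$, such that
\begin{equation}\label{eq:KL}
\varphi'\bigl(\Phi(Y)-\Phi(\Ybar)\bigr)\,\dist\bigl(0,\partial\Phi(Y)\bigr)\ge1
\quad\text{whenever } Y\in U \text{ and } 0<\Phi(Y)-\Phi(\Ybar)<\eta .
\end{equation}
It is a \emph{KL function} if this holds at every point where $\partial\Phi$ is non-empty.
\end{definition}

Proper lsc semi-algebraic functions are KL functions \citep[see][]{ABS}. This covers problem \eqref{eq:bp}.

\paragraph{Global convergence.} The result below holds for every choice of proximal points in \eqref{eq:alg}.

\begin{theorem}[Global convergence]\label{thm}
Assume {\rm(A.1)--(A.2)}, and let the parameters of Algorithm~\ref{alg} satisfy
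\begin{equation}\label{eq:par}
\limsup_{k\to\infty}\,\bigl(|a_k|+\gamma L|b_k|\bigr)<\frac{1-\gamma L}{2}.
\end{equation}
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\Phi$ is a KL function, every bounded sequence $(Y_k)$ of iterates has finite length, that is, $\sum_k\norm{Y_k-Y_{k-1}}<+\infty$.
\item Every such sequence converges to a critical point of $\Phi$.
\item Let $\Ysol$ be a global minimizer at which $\Phi$ has the KL property. There is $\varepsilon>0$ such that every sequence of iterates with $\norm{Y_0-\Ysol}<\varepsilon$ has finite length and converges to a global minimizer of $\Phi$.
\end{enumerate}
\end{theorem}

The complete proof is in Section~\ref{sec:proof} of the supplementary material. It invokes no result from the literature.

\begin{remark}[Recovering the original statement]\label{rem:par}
In place of \eqref{eq:par}, \citet{DHLR} assume that, for some $\nu>0$,
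\begin{equation}\label{eq:orig}
\delta:=\liminf_k\beta_k-\limsup_k\alpha_k>0,\qquad
\beta_k=\frac{1-\gamma L-a_k-\nu}{2\gamma},\quad
\alpha_k=\frac{a_k}{2\gamma}+\frac{L^2b_k^2}{2\nu}.
\end{equation}
Their proof tacitly takes $a_k\ge0$, and so do we in this remark.
\begin{itemize}[leftmargin=2em]
\item If $\gamma\le1$, then \eqref{eq:orig} implies \eqref{eq:par}. Indeed $\frac\nu2+\frac{\gamma L^2b_k^2}{2\nu}\ge\gamma\bigl(\frac\nu2+\frac{L^2b_k^2}{2\nu}\bigr)\ge\gamma L|b_k|$, so
\begin{equation}\label{eq:compare}
\gamma(\beta_k-\alpha_k)\le\tfrac12(1-\gamma L)-a_k-\gamma L|b_k|,
\end{equation}
and the lower limit of the left side is at least $\gamma\delta>0$.
\item Condition \eqref{eq:orig} forces $\gamma L<1$. For problem \eqref{eq:bp} we have $L=1$, hence $\gamma<1$. So Theorem~\ref{thm} contains the original theorem for that problem as printed.
\item For $\gamma>1$, the term $\nu$ in $\beta_k$ should read $\gamma\nu$. This is what the computation of \citet{DHLR} gives, and it agrees with \citet[(2.2)]{LFP}. With this correction \eqref{eq:compare} holds for every $\gamma>0$, and Theorem~\ref{thm} again applies.
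\end{itemize}
\end{remark}

\section{Examples}\label{sec:ex}

We show that the sign convention and the correction in Remark~\ref{rem:par} are both needed for problem \eqref{eq:P}. Let $d=1$, let $\calR$ be the indicator function of $\{-1,1\}$, and let $\calF(Y)=LY^2/2$. Then $\calF$ is convex and $\Phi$ is bounded below. Also $\Phi$ is a KL function, because its domain is finite. The iteration is
\[
Y_{k+1}=\sign\bigl((1-\gamma L)Y_k+(a_k-\gamma Lb_k)(Y_k-Y_{k-1})\bigr).
\]
If $Y_1=1$, $Y_2=-1$, and $\gamma Lb_k-a_k>(1-\gamma L)/2$ for all $k\ge2$, the iterates alternate between $1$ and $-1$ forever. This happens in both cases below, although \eqref{eq:orig} holds.

\paragraph{Negative inertia.} Take $L=1$, $\gamma=\frac12$, $a_k\equiv-1$, $b_k\equiv0$ and $Y_0=\frac14$. Then $Y_1=\sign(\frac18)$, $Y_2=\sign(-\frac14)$, and $\gamma Lb_k-a_k=1>\frac14$. With $\nu=1$ we get $\delta=\frac32$.

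\paragraph{Step size above one.} Take $L=\frac15$, $\gamma=2$, $b_k\equiv1$, $a_1=1$, $a_k=0$ for $k\ne1$, and $Y_0=3$. Then $Y_1=\sign(\frac95)$, $Y_2=\sign(-\frac35)$, and $\gamma Lb_k-a_k=\frac25>\frac3{10}$ for $k\ge2$. With $\nu=\frac3{10}$ we get $\delta=\frac3{40}-\frac1{15}=\frac1{120}$.

{\small
\begin{thebibliography}{13}

\bibitem[Attouch et~al.(2013)]{ABS}
H.~Attouch, J.~Bolte, and B.~F. Svaiter.
Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods.
\emph{Mathematical Programming}, 137:91--129, 2013.

\bibitem[B\'egout et~al.(2015)]{BBJ}
P.~B\'egout, J.~Bolte, and M.~A. Jendoubi.
On damped second-order gradient systems.
\emph{Journal of Differential Equations}, 259:3115--3143, 2015.

\bibitem[Bolte et~al.(2014)]{BST}
J.~Bolte, S.~Sabach, and M.~Teboulle.
Proximal alternating linearized minimization for nonconvex and nonsmooth problems.
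\emph{Mathematical Programming}, 146:459--494, 2014.

\bibitem[Bo\c{t} et~al.(2016)]{BCL}
R.~I. Bo\c{t}, E.~R. Csetnek, and S.~L\'aszl\'o.
An inertial forward--backward algorithm for the minimization of the sum of two nonconvex functions.
\emph{EURO Journal on Computational Optimization}, 4:3--25, 2016.

\bibitem[Dutta et~al.(2019)]{DHLR}
A.~Dutta, F.~Hanzely, J.~Liang, and P.~Richt\'arik.
Best pair formulation \& accelerated scheme for non-convex principal component pursuit.
arXiv:1905.10598, 2019.

\bibitem[Frankel et~al.(2014)]{FGP}
P.~Frankel, G.~Garrigos, and J.~Peypouquet.
Splitting methods with variable metric for KL functions.
arXiv:1405.1357, 2014.

\bibitem[Josz et~al.(2023)]{JLL}
C.~Josz, L.~Lai, and X.~Li.
Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients.
arXiv:2307.03331, 2023.

\bibitem[Lewis and Tian(2023)]{LT}
A.~S. Lewis and T.~Tian.
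The complexity of first-order optimization methods from a metric perspective.
arXiv:2305.03208, 2023.

\bibitem[Li and Pong(2018)]{LP}
G.~Li and T.~K. Pong.
Calculus of the exponent of Kurdyka--{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods.
\emph{Foundations of Computational Mathematics}, 18:1199--1232, 2018.

\bibitem[Liang et~al.(2016)]{LFP}
J.~Liang, J.~Fadili, and G.~Peyr\'e.
A multi-step inertial forward--backward splitting method for non-convex optimization.
In \emph{Advances in Neural Information Processing Systems}, 2016. arXiv:1606.02118.

\bibitem[Ochs(2019)]{Ochs}
P.~Ochs.
Unifying abstract inexact convergence theorems and block coordinate variable metric iPiano.
\emph{SIAM Journal on Optimization}, 29:541--570, 2019.

\bibitem[Ochs et~al.(2014)]{iPiano}
P.~Ochs, Y.~Chen, T.~Brox, and T.~Pock.
iPiano: inertial proximal algorithm for nonconvex optimization.
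\emph{SIAM Journal on Imaging Sciences}, 7:1388--1419, 2014.

\bibitem[Wang and Wang(2021)]{WW}
X.~Wang and Z.~Wang.
Calculus rules of the generalized concave Kurdyka--{\L}ojasiewicz property.
arXiv:2110.03795, 2021.

\end{thebibliography}}

\clearpage
\appendix
\part*{Supplementary Material}

Section~\ref{sec:proof} proves Theorem~\ref{thm}. Section~\ref{sec:table} compares its ingredients with those of earlier proofs.

\section{Proof of global convergence}\label{sec:proof}

Put $\mu=\frac{1-\gamma L}{2\gamma}$ and $c_k=|a_k|/\gamma+L|b_k|$. By \eqref{eq:par} there are $\sigma>0$ and $K\ge1$ such that $c_k\le\mu-2\sigma$ for $k\ge K$. In particular $0<\sigma\le\mu/2$, and $c:=\sup_kc_k$ is finite. Define
\[
\Delta_k=\norm{Y_k-Y_{k-1}},\qquad s_k=\bigl(\Delta_k^2+\Delta_{k+1}^2\bigr)^{1/2},\qquad E_k=\Phi(Y_k)+\tfrac\mu2\Delta_k^2 .
\]
The energy $E_k$ is finite for $k\ge1$.

\begin{lemma}\label{lem:basic}
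There is $C\ge\sqrt{2\mu}$, depending only on $\gamma$, $L$ and $c$, such that
\begin{align}
E_{k+1}+\sigma s_k^2&\le E_k &&\text{for } k\ge K,\label{eq:dec}\\
E_{k+1}&\le\Phi(Y)+C\bigl(\norm{Y_k-Y}+\Delta_k\bigr)^2 &&\text{for } k\ge0,\ Y\in\dom\Phi,\label{eq:up}\\
\norm{G_{k+1}}&\le Cs_k\ \text{ for some } G_{k+1}\in\partial^F\Phi(Y_{k+1}) &&\text{for } k\ge0.\label{eq:sub}
\end{align}
\end{lemma}

\begin{proof}
Let $e_k=(Z_{a,k}-Y_k)/\gamma+\nabla\calF(Y_k)-\nabla\calF(Z_{b,k})$, so that $\norm{e_k}\le c_k\Delta_k$. The argument of the proximal map in \eqref{eq:alg} equals $Y_k-\gamma(\nabla\calF(Y_k)-e_k)$. Expanding the square shows that $Y_{k+1}$ minimizes $\Phi+D_k-\iprod{e_k}{\cdot}$, where
\[
D_k(Y)=\tfrac1{2\gamma}\norm{Y-Y_k}^2-\bigl[\calF(Y)-\calF(Y_k)-\iprod{\nabla\calF(Y_k)}{Y-Y_k}\bigr].
\]
Integrating $\nabla\calF$ along $[Y_k,Y]$ bounds the bracket by $\frac L2\norm{Y-Y_k}^2$ in absolute value. Comparing $Y_{k+1}$ with $Y$ therefore gives
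\begin{equation}\label{eq:master}
\Phi(Y_{k+1})+\mu\Delta_{k+1}^2\le\Phi(Y)+(\mu+L)\norm{Y-Y_k}^2+c_k\Delta_k\norm{Y_{k+1}-Y}.
\end{equation}
For \eqref{eq:dec}, take $Y=Y_k$ and use $c_k\Delta_k\Delta_{k+1}\le(\frac\mu2-\sigma)s_k^2$. For \eqref{eq:up}, put $\rho=\norm{Y_k-Y}+\Delta_k$ and bound the last term of \eqref{eq:master} by $c\rho(\Delta_{k+1}+\rho)\le\frac\mu2\Delta_{k+1}^2+(c+\frac{c^2}{2\mu})\rho^2$. For \eqref{eq:sub}, the minimality of $Y_{k+1}$ gives $G_{k+1}:=e_k-\nabla D_k(Y_{k+1})\in\partial^F\Phi(Y_{k+1})$, and $\norm{G_{k+1}}\le c\Delta_k+(\frac1\gamma+L)\Delta_{k+1}$.
\end{proof}

In the next two lemmas, $\Phi$ has the KL property at a point $\Ybar$ with $\Phi(\Ybar)=0$. The value $0$ can always be arranged by adding a constant to $\calF$, which does not change the iterates. With $\eta,U,\varphi$ as in Definition~\ref{def:KL}, choose $r>0$ with $B(\Ybar,r)\subset U$ and set
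\[
\psi(t)=\frac{2C}{\sigma}\Bigl(\varphi(t/2)+\sqrt t\,\Bigr),\qquad 0\le t<\eta .
\]
This function is continuous, increasing and concave, and $\psi(0)=0$.

\begin{lemma}\label{lem:step}
If $k\ge K$, $Y_{k+1}\in U$, $E_{k+1}\ge0$ and $E_k<\eta$, then $s_k\le\psi(E_k)-\psi(E_{k+1})$.
\end{lemma}

\begin{proof}
Since $E_{k+1}\le E_k$, we may assume $s_k>0$. Put $t=E_{k+1}+\sigma s_k^2$, so that $0<t\le E_k$ by \eqref{eq:dec}. Note that $\Phi(Y_{k+1})\le E_{k+1}<\eta$.
\begin{itemize}[leftmargin=2em]
\item If $\Phi(Y_{k+1})\ge t/2$, then $\varphi'(t/2)\ge\varphi'(\Phi(Y_{k+1}))\ge1/(Cs_k)$ by concavity, \eqref{eq:KL} and \eqref{eq:sub}.
\item Otherwise $t/2<t-\Phi(Y_{k+1})=\frac\mu2\Delta_{k+1}^2+\sigma s_k^2\le\mu s_k^2$, so $1/\sqrt t\ge1/(Cs_k)$.
\end{itemize}
In both cases $\psi'(t)=\frac C\sigma\bigl(\varphi'(t/2)+1/\sqrt t\,\bigr)\ge1/(\sigma s_k)$. As $\psi$ is increasing and concave,
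\[
\psi(E_k)-\psi(E_{k+1})\ge\psi(t)-\psi(E_{k+1})\ge\psi'(t)\,\sigma s_k^2\ge s_k. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:trap}
Suppose that $E_k\ge0$ for all $k\ge K$, and that some $N\ge K$ satisfies
\begin{equation}\label{eq:enter}
E_N<\eta\qquad\text{and}\qquad\norm{Y_N-\Ybar}+\psi(E_N)\le r .
\end{equation}
Then $\sum_{k\ge N}\Delta_{k+1}\le\psi(E_N)$. Hence $(Y_k)$ converges to a point of $B(\Ybar,r)$.
\end{lemma}

\begin{proof}
By \eqref{eq:dec} and $C^2\ge\sigma$ we have $\Delta_{N+1}\le\sqrt{E_N/\sigma}\le\psi(E_N)$, so $Y_{N+1}\in B(\Ybar,r)$. Lemma~\ref{lem:step} then gives $\Delta_{N+1}\le\psi(E_N)-\psi(E_{N+1})$. By the triangle inequality, \eqref{eq:enter} holds at $N+1$. Thus $\Delta_{k+1}\le\psi(E_k)-\psi(E_{k+1})$ for all $k\ge N$, and the sum telescopes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
We first show, without the KL property, that every cluster point $\Ybar=\lim_jY_{k_j}$ is critical and that $(E_k)_{k\ge K}$ decreases to $\Phi(\Ybar)$. By \eqref{eq:dec} this sequence decreases to some $E_\infty<+\infty$. Lower semi-continuity gives
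\[
-\infty<\Phi(\Ybar)\le\liminf_j\Phi(Y_{k_j})\le E_\infty ,
\]
so $s_k\to0$ by \eqref{eq:dec}. Taking $Y=\Ybar$ and $k=k_j\to\infty$ in \eqref{eq:up} gives $E_\infty\le\Phi(\Ybar)$. Hence $E_k$ and $\Phi(Y_k)$ both tend to $\Phi(\Ybar)$. Since $G_{k_j}\to0$ by \eqref{eq:sub}, the definition of $\partial\Phi$ yields $0\in\partial\Phi(\Ybar)$.

\medskip\noindent(i) and (ii). A bounded sequence has a cluster point $\Ybar=\lim_jY_{k_j}$. It is critical, so $\Phi$ has the KL property there. Normalize $\Phi(\Ybar)=0$. Then $(E_k)_{k\ge K}$ decreases to $0$, so \eqref{eq:enter} holds for $N=k_j$ with $j$ large. By Lemma~\ref{lem:trap} the sequence has finite length. Its limit is the cluster point $\Ybar$.

\medskip\noindent(iii). Take $\Ybar=\Ysol$ in the lemmas and normalize $\Phi(\Ysol)=0$, so that $\Phi\ge0$. Put $\rho_k=\norm{Y_k-\Ysol}+\Delta_k$, and note that $\rho_0=\norm{Y_0-\Ysol}$. For every $k\ge0$, \eqref{eq:up} gives $\frac\mu2\Delta_{k+1}^2\le E_{k+1}\le C\rho_k^2$, and therefore
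\[
\rho_{k+1}\le\rho_k+2\Delta_{k+1}\le q\rho_k,\qquad q:=1+2\sqrt{2C/\mu}.
\]
So $\norm{Y_K-\Ysol}\le q^K\rho_0$ and $0\le E_K\le Cq^{2K}\rho_0^2$. The quantities $C,q,K,r,\eta$ and $\psi$ do not depend on the iterates. Hence there is $\varepsilon>0$ such that \eqref{eq:enter} holds for $N=K$ whenever $\rho_0<\varepsilon$.

By Lemma~\ref{lem:trap} the sequence then has finite length and a limit $Y_\infty\in U$. By the first paragraph, $Y_\infty$ is critical and $\Phi(Y_\infty)\le E_K<\eta$. If $\Phi(Y_\infty)$ were positive, \eqref{eq:KL} at $Y=Y_\infty$ would read $0\ge1$. So $\Phi(Y_\infty)=0=\min\Phi$.
\end{proof}

\section{Table of earlier proofs}\label{sec:table}

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{|l|c|l|c|c|}
\hline
\textbf{Proof} & \textbf{Inertia} & \textbf{KL inequality applied to} & \textbf{Lagged estimate} & \textbf{Uniformization}\\
\hline\hline
\citet{ABS} & no & objective & yes & no\\ \hline
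\citet{LT} & no & objective & yes & yes\\ \hline
\citet{Ochs} & yes & lifted function & yes & yes\\ \hline
\citet{DHLR} & yes & lifted function & yes & yes\\ \hline
Section~\ref{sec:proof} & yes & objective & no & no\\ \hline
\end{tabular}
\caption{Ingredients of proofs of convergence to a critical point.}
\end{table}

\end{document}
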